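\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Singular perturbation designs over weight-balanced graphs:\\
stability of each network forces a size-independent bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the nonlinear singular perturbation designs of
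distributed resource allocation, in which each agent has a private state and a
multiplier coupled through a graph Laplacian. Suppose that each single network
with periodic pairwise links forgets its initial state at a given exponential
rate, with no control on the transient. Under controllability and
irreducibility conditions, we prove that the same rate then holds over all
switching weight-balanced graphs, in some $p$-norm, with one constant for all
network sizes and all values of the perturbation parameter. The admissible
values of $1/p$ form a closed interval $\cI$, which need not contain $1/2$,
and the worst transient of $N$ agents in the $q$-norm is
$N^{\dist(1/q,\cI)+o(1)}$. Moreover, we characterize the rate by a Lyapunov
inequality for isolated agents. Finally, for first-order algorithms, we reduce
the exact worst-case rate to two small matrix inequalities.
\end{abstract}

\section{Introduction}

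A distributed algorithm is often installed before the network that will run it
is known. Its designer therefore needs guarantees that depend neither on the
graph nor on the number of agents. These are two different requirements. A
protocol may be stable on small networks and unstable on large ones
\citep{Tegling}. Even when every network is stable, disturbances may be
amplified exponentially in the network size, as in vehicle strings
\citep{Seiler}. For this reason, size-independent bounds are treated as a
separate property that needs its own proof \citep{Besselink}.

Resource allocation shows the difficulty well. Continuous-time algorithms for
undirected graphs, such as that of \citet{Yi}, rely on a symmetric Laplacian,
and their counterparts for balanced digraphs are tuned with spectral
information \citep{Gharesifard,Cherukuri}. \citet{Liang} removed the tuning by
a singular perturbation design. Their algorithm converges over every strongly
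connected balanced graph, at the price of an error proportional to a parameter
$\varepsilon$. The proof uses a Lyapunov function that is a sum of one term for
each decision and one term for each multiplier. They concluded by calling for
a systematic form of this approach. General high-gain analyses
\citep{Lee,Ren} take the coupling strong enough for the network at hand, so
they do not tell which designs work on all networks.

Many sufficient conditions for this are known. They use passivity
\citep{Chopra,Arcak}, contraction in weighted $p$-norms \citep{Aminzare}, local
dissipation inequalities \citep{Jang,Ardelean}, or small semidefinite programs
\citep{Sundararajan}. Less is known about necessity. Converse theorems for
switched systems \citep{Barabanov,Molchanov} give a Lyapunov norm for each
fixed number of agents, but no structure and no control as that number grows.
\citet{Jokic} obtained local supply rates for acyclic linear networks, starting
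from an additive Lyapunov function. \citet{Khong} proved that passivity is
necessary for a uniform gain bound against all passive systems, and left
converse results for networks as future work. We know of no result that
derives a size-independent bound from the stability of each network alone.

This paper gives such a result for the class of designs suggested by
\citet{Liang}. The reason behind it is that networks can be run in parallel on
scaled copies of a state. This gives the admissible Lyapunov norms a tensor
structure, and the only symmetric norms that respect tensor products are the
$p$-norms. The latter principle comes from Banach space theory
\citep{Krivine,Lemberg,Aubrun}.

Our contributions are the following. Let $\rho$ be the worst asymptotic growth
rate of an individual network with periodic pairwise links.
(i) We prove that the distance between two solutions over any switching
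balanced graph grows by at most $Ce^{\rho t}$ in some $p$-norm, with $C$
independent of the network. We also find the exact power of the network size
that governs the transient in every other $q$-norm (Theorem~\ref{thm:main}).
(ii) We show that $\rho$ is the infimum of the rates certified by functions
$\|x\|_{(s)}^p+\|\lambda\|_{(0)}^p$ of one agent (Theorem~\ref{thm:lyap}). So
the form of the Lyapunov function of \citet{Liang} is necessary, while its
exponent $2$ is not: every $p\in(1,\infty)$ is the only admissible exponent for
some design.
(iii) For first-order algorithms, we show that two matrix inequalities give
the exact worst-case rate (Theorem~\ref{thm:lmi}). The algorithm of
\citet{Liang} has $\rho=0$, and a modification of it converges on every network
at the rate given by the strong convexity constant.

Section 2 collects the tools and states the problem. Section 3 presents the
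algorithms and their variational model. Section 4 contains the analysis and
examples, and Section 5 concludes.

{\em Notations:} $\|\cdot\|_p$, $p\in[1,\infty]$, is the $p$-norm taken over
all scalar coordinates of a vector, or the induced matrix norm, and
$1/\infty=0$. $\spr(\cdot)$ is the spectral radius. $e_j$ is the $j$th unit
vector, $1_k$ is the vector of $k$ ones, and $\otimes$ is the Kronecker
product. $P\preceq Q$ means that $Q-P$ is positive semidefinite. $DF$ is the
Jacobian of $F$.

\section{Preliminaries and Formulation}

This section recalls facts on graphs, matrices and norms, and then defines the
quantities to be studied.

\subsection{Preliminaries}

A weighted digraph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$ and Laplacian
$L$ given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. It is {\em balanced} if
$\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case $L+L^T\succeq0$, the
matrix $e^{-tL}$ is doubly stochastic for $t\ge0$, and $L^T$ is again the
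Laplacian of a balanced graph. We call a graph {\em pairwise} if it is
undirected and each node has at most one neighbor.

A norm $E$ on finitely supported real sequences is {\em symmetric} if it is
invariant under permutations and sign changes of the coordinates, and
{\em normalized} if $E(e_1)=1$. Such a norm is monotone in the absolute values
of the coordinates, and $\|y\|_\infty\le E(y)\le\|y\|_1$. For two sequences,
$y\otimes y'$ is the sequence of all products $y_iy'_j$, in any order.

\begin{lemma}\label{lem:known}
The following facts are known.
\begin{enumerate}[1)]
\item (Burnside; see \citealp{Radjavi}.) An algebra of real $D\times D$
matrices that contains $I$ and has no invariant subspace in $\mathbb{C}^D$
other than $0$ and $\mathbb{C}^D$ equals $\R^{D\times D}$.
\item (Riesz--Thorin.) For a real matrix $\Phi\neq0$, $\ln\|\Phi\|_p$ is a
convex function of $1/p\in[0,1]$.
\item \citep[Theorem 1.1]{Aubrun} A symmetric norm with
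$E(y\otimes y')=E(y)E(y')$ for all $y,y'$ equals $\|\cdot\|_p$ for some
$p\in[1,\infty]$.
\item (Schauder--Tychonoff.) A continuous self-map of a nonempty compact convex
subset of a Hausdorff locally convex space has a fixed point.
\item The bounded real functions on an abelian group admit an invariant mean,
that is, a positive, translation-invariant linear functional that maps $1$ to
$1$.
\end{enumerate}
\end{lemma}

\subsection{Problem formulation}

In resource allocation, $N$ agents with costs $f_i$ and demands $b_i\in\R^n$
solve
\begin{equation}\label{eq:ra}
\min\ \sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nb_i .
\end{equation}
We consider singular perturbation designs of the general form
\begin{equation}\label{eq:design}
\left\{\begin{aligned}
\dot x_i&=g_{s(i)}(x_i,\lambda_i)\\
\varepsilon\dot\lambda_i&=-\sum_{j=1}^Na_{ij}(t)(\lambda_i-\lambda_j)
+\varepsilon\big(h_{s(i)}(x_i,\lambda_i)-b_i(t)\big).
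\end{aligned}\right.
\end{equation}
Here $s(i)\in\{1,\dots,K\}$ is the {\em type} of agent $i$, for instance its
cost function. The private state $x_i\in\R^{m_{s(i)}}$ may contain auxiliary
variables besides the decision, and $\lambda_i\in\R^n$ is the multiplier. The
demands are piecewise continuous. Write $\xi_i=(x_i,\lambda_i)$,
$\bm\xi=(\xi_1,\dots,\xi_N)$ and $F_s=(g_s,h_s)$.

The maps $F_1,\dots,F_K$ are fixed. A {\em network} $\cN$ consists of a number
$N$, the types $s(i)$, a parameter $\varepsilon>0$, and a piecewise constant
balanced graph. We require neither connectivity nor a bound on the weights.

\begin{assumption}\label{as}
~
\begin{enumerate}[1)]
\item Each $F_s$ is continuously differentiable with bounded Jacobian. Let
$\cA_s$ denote the closure of the range of $DF_s$.
\item For every $\delta>0$, a suitable demand steers an isolated agent of any
type from any state to within $\delta$ of any other state in time at most
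$\delta$.
\item If subspaces $Y_0\subset\mathbb{C}^n$ and $Y_s\subset\mathbb{C}^{m_s}$
are such that $Y_s\times Y_0$ is invariant under $\cA_s$ for $s=1,\dots,K$,
then they are all zero or all full.
\end{enumerate}
\end{assumption}

Let $\ell_q(\cN,t)$ be the least number such that
\[
\|\bm\xi(t)-\bm\xi'(t)\|_q\le\ell_q(\cN,t)\,\|\bm\xi(0)-\bm\xi'(0)\|_q
\]
for all demands and all pairs of solutions with the same demands. Define
\begin{align}
\rho&\triangleq\sup\Big\{\limsup_{t\to\infty}\tfrac1t\ln\ell_2(\cN,t)\ \Big|\
\text{the graph of $\cN$ is pairwise and periodic in time}\Big\},\label{eq:rho}\\
\Gamma_q(N)&\triangleq\sup\big\{e^{-\rho t}\ell_q(\cN,t)\ \big|\ t\ge0,\
\text{$\cN$ is any network of at most $N$ agents}\big\}.\label{eq:Gamma}
\end{align}
In \eqref{eq:rho} the limit is taken for each network separately. The
definition of $\rho$ thus involves neither transients nor directed links, and
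it is not even evident that $\Gamma_q(N)$ is finite. Our aims are
\begin{enumerate}[1)]
\item to determine how $\Gamma_q(N)$ grows with $N$;
\item to express $\rho$ in terms of isolated agents.
\end{enumerate}

\section{Distributed algorithm design}

This section gives concrete instances of \eqref{eq:design}, and then reduces
the nonlinear problem to a linear one.

The algorithm of \citet{Liang} for problem \eqref{eq:ra} is
\begin{equation}\label{eq:lzh}
\dot x_i=-\nabla f_i(x_i)-\lambda_i,\qquad
\varepsilon\dot\lambda_i=-\sum_ja_{ij}(\lambda_i-\lambda_j)+\varepsilon(x_i-b_i).
\end{equation}
We take twice continuously differentiable costs with
\begin{equation}\label{eq:cost}
c_0I\preceq\nabla^2f_i\preceq\kappa I,\qquad 0<c_0<\kappa .
\end{equation}
Then Assumption \ref{as}.1) holds. So does Assumption \ref{as}.2), since any
smooth path $x_i(\cdot)$ determines $\lambda_i(\cdot)$ and then $b_i(\cdot)$.
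Assumption \ref{as}.3) says that the Hessians of the costs have no common
nontrivial invariant subspace in $\mathbb{C}^n$, which is automatic for $n=1$.

More generally, let an agent store $d$ vectors of $\R^n$, the last of which is
$\lambda$. A {\em first-order design} is given by $A^0\in\R^{d\times d}$ and
nonzero $u,v\in\R^d$ through
\begin{equation}\label{eq:first}
F(\xi)=(A^0\otimes I_n)\xi+(u\otimes I_n)\nabla f\big((v^T\otimes I_n)\xi\big).
\end{equation}
Put $A^c\triangleq A^0+c\,uv^T$. We call the design {\em minimal} if, for some
$c\in(c_0,\kappa)$, the pair $(A^c,e_d)$ is controllable and $(e_d^T,A^c)$ is
observable. Algorithm \eqref{eq:lzh} is minimal with $d=2$. After scaling the
demands, so is its modification
\begin{equation}\label{eq:mod}
\left\{\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\lambda_i\\
\varepsilon\dot\lambda_i&=-\sum_ja_{ij}(\lambda_i-\lambda_j)
+\varepsilon\kappa^2(x_i-b_i)-\varepsilon\kappa\big(\nabla f_i(x_i)+\lambda_i\big),
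\end{aligned}\right.
\end{equation}
whose equilibria are those of \eqref{eq:lzh} with parameter
$\varepsilon\kappa^2$.

Return to \eqref{eq:design}, and let $z_i^\lambda$ denote the multiplier part
of a vector $z_i$. The {\em variational model} is
\begin{equation}\label{eq:lin}
\dot z_i=A_i(t)z_i-\Big(0,\ \varepsilon^{-1}\sum_ja_{ij}(t)(z_i^\lambda-z_j^\lambda)\Big),
\qquad A_i(t)\in\cA_{s(i)},
\end{equation}
with arbitrary piecewise constant $A_i(\cdot)$. We call its state transition
matrix $\Phi$ over $[0,t]$ a {\em transition} of duration $t$, and a
{\em pairwise transition} if the graph is always pairwise. Since $\varepsilon$
can be absorbed in the weights, a product of transitions of the same agents is
a transition.

\begin{lemma}\label{lem:red}
Under Assumption \ref{as}, $\ell_q(\cN,t)$ is the supremum of $\|\Phi\|_q$ over
the transitions of $\cN$ on $[0,t]$. The inequality
$\ell_q(\cN,t)\le\sup\|\Phi\|_q$ needs only Assumption \ref{as}.1).
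\end{lemma}

\begin{proof}
The number $\ell_q(\cN,t)$ is the supremum of the norm of the derivative of
$\bm\xi(0)\mapsto\bm\xi(t)$. This derivative solves \eqref{eq:lin} with
$A_i=DF_{s(i)}(\xi_i(\cdot))$, and solutions of \eqref{eq:lin} depend
continuously on $A_i\in L^1[0,t]$. A continuous signal in $\cA_s$ is an $L^1$
limit of piecewise constant ones, which gives the inequality.

Conversely, it suffices to approximate a piecewise constant signal whose values
have the form $DF_s(\zeta)$. Cut each interval of constancy into pieces of
length at most $\delta$. During a fraction at most $\delta$ of each piece,
steer the isolated agent to within $\delta$ of $\zeta$, and then set its demand
to zero. Since $DF_s$ is bounded and continuous, the Jacobians along this
trajectory tend to the given signal in $L^1$ as $\delta\to0$. Any $N$
trajectories of isolated agents form a trajectory of $\cN$, because the
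demands can cancel the coupling terms along them.
\end{proof}

Let $M$ be the supremum of $\|A\|_q$ over all $q$, $s$ and $A\in\cA_s$. Since
$L+L^T\succeq0$, every transition satisfies
\begin{equation}\label{eq:gron}
\|\Phi\|_2\le e^{Mt},
\end{equation}
and $|\rho|\le M$. Repeating a pairwise transition periodically and using
Lemma \ref{lem:red}, we obtain
\begin{equation}\label{eq:sprrho}
\spr(\Phi)\le e^{\rho t}\quad\text{for every pairwise transition of duration }t.
\end{equation}

The next lemma will supply worst cases.

\begin{lemma}\label{lem:real}
Let $\mathcal C$ be a compact convex set of square matrices with an interior
point $\bar A$. There is a smooth map $F$ such that $F(\xi)-\bar A\xi$ is
bounded and the range of $DF$ is a dense subset of $\mathcal C$. The same holds
within the space of symmetric matrices, with $F$ a gradient.
\end{lemma}

\begin{proof}
Let $\bar A+\Delta_j$, $j\ge1$, be dense in the interior of $\mathcal C$. Take
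a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on
$[0,\infty)$. Put $\chi_j(\xi)=\chi(R_j^{-1}\ln\|\xi\|_2)$ with $R_j\ge1$, and
let $\phi_j=\chi_j\Delta_j\xi$, or
$\phi_j=\nabla(\frac12\chi_j\xi^T\Delta_j\xi)$ in the symmetric case. The maps
$\phi_j$ are uniformly bounded and supported in the unit ball. Also
$D\phi_j(0)=\Delta_j$ and $D\phi_j=\chi_j\Delta_j+O(1/R_j)$ uniformly in $\xi$.
Hence $\bar A+D\phi_j$ stays in $\mathcal C$ for large $R_j$. Take
$F(\xi)=\bar A\xi+\sum_j\phi_j(\xi-3je_1)$.
\end{proof}

Note that Assumption \ref{as}.2) holds whenever $F_s$ is a bounded perturbation
of a linear map that is controllable from the multiplier. Indeed, the linear
system can be steered exactly in any time $\delta'$, and the perturbation moves
the endpoint by $O(\delta')$.

\section{Main Results}

We first turn spectral bounds into norm bounds, and then construct Lyapunov
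functions. The two steps are combined in Theorem \ref{thm:main}, the main
result.

\subsection{Spectral analysis}

In this subsection, fix one of two classes, either the pairwise transitions or
all transitions, and suppose that for some $\sigma\in\R$
\begin{equation}\label{eq:spr}
\spr(\Phi)\le e^{\sigma t}\quad\text{for every transition of duration $t$ in the class.}
\end{equation}
Let $G_q(N)$ be the supremum of $e^{-\sigma t}\|\Phi\|_q$ over the transitions
in the class with at most $N$ agents. We use only \eqref{eq:spr}, the
compactness of the sets $\cA_s$, and Assumption \ref{as}.3).

A {\em cell} is a group of $K$ agents, one of each type. Its state space is
$\R^D$ with $D=\sum_s(m_s+n)$. Every network can be completed to a union of
cells by adding isolated agents. A {\em word} on $N$ cells is a finite product
of the following maps:
\begin{enumerate}[(a)]
\item a transition in the class;
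\item replacing the multipliers of two agents by their mean;
\item exchanging the states of two agents of the same type;
\item changing the sign of the state of one agent;
\item erasing one agent, that is, setting its state to zero.
\end{enumerate}
The duration of a word is the total duration of its factors (a). Let $\cT_N$ be
the semigroup of matrices $e^{-\sigma t}w$, where $w$ is a word of duration $t$
on $N$ cells.

\begin{lemma}\label{lem:word}
Every $T\in\cT_N$ satisfies $\spr(T)\le1$ and $\|T\|_q\le G_q(2KN)$.
\end{lemma}

\begin{proof}
A map (b) is the limit, as $\tau\to0$, of transitions of duration $\tau$ with
$\varepsilon=1$ and one undirected edge of weight $\tau^{-2}$. A map (c) can be
moved past a transition by relabeling the agents. So a word built from (a)--(c)
is a limit of products $\Pi\Phi$, where $\Pi$ is a type-preserving permutation
and $\Phi$ is a transition. If $\Pi^j=I$, then $(\Pi\Phi)^j$ is a transition
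with $j$ times the duration of $\Phi$. By \eqref{eq:spr} and continuity,
$\spr(T)\le1$ and $\|T\|_q\le G_q(KN)$ for such words.

To include (d), take two copies of the $N$ cells and apply each factor (a)--(c)
to both. The subspace of states $(z,-z)$ is invariant, and on it the exchange of
the two copies of an agent acts as (d). Thus $T$ is the restriction to an
invariant subspace of a matrix of the previous kind on $2N$ cells, and both
claims follow.

A map (e) is the mean of the identity and a map (d). Hence every power $T^j$ is
a convex combination of members of $\cT_N$ without erasures. This gives the
norm bound, and also $|\tr T^j|\le DN$ for all $j$. The series
$\sum_j\tr(T^j)\zeta^j$ therefore converges for $|\zeta|<1$. Its sum has a pole
at the reciprocal of each nonzero eigenvalue of $T$, so $\spr(T)\le1$.
\end{proof}

Adding isolated cells and erasing them embeds $\cT_N$ in $\cT_{N+1}$ by
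$T\mapsto T\oplus0$. So $\cT=\bigcup_N\cT_N$ is a semigroup acting on finitely
supported sequences $z=(z_1,z_2,\dots)$ of cell states. It is closed under
renumbering the cells and under taking {\em parallel copies}
$T\oplus\dots\oplus T$.

Say that a matrix $R$ has {\em cost} at most $c$ on $N$ cells if
$R=\sum_lc_lT_l$ with $T_l\in\cT_N$ and $\sum_l|c_l|\le c$. Cost bounds
multiply under products, and $k$ parallel copies of $R$ have cost at most $c$
on $kN$ cells. For a scalar sequence $y$, let $[y]$ be the sequence of cell
states $(y_1e_1,y_2e_1,\dots)$. Define
\[
\nu(z)\triangleq\sup_{T\in\cT}\|Tz\|_\infty,\qquad
E_0(y)\triangleq\nu([y])/\nu([e_1]).
\]
A symmetric norm is applied to a sequence of cell states by listing all its
scalar coordinates.

\begin{lemma}\label{lem:sym}
For each $B\in\R^{D\times D}$, the map $z\mapsto(Bz_1,0,0,\dots)$ has a finite
cost $c_B$. Moreover, $E_0$ is a normalized symmetric norm, and there is $C$
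such that
\begin{equation}\label{eq:E0}
E_0(Tz)\le C\,E_0(z)\quad\text{for all }T\in\cT\text{ and all }z.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of upper left $D\times D$ blocks $T_{11}$ of members
of $\cT$. By exchanging cells, it contains all blocks $T_{ij}$. By erasing all
cells but the first before and after $T$, we see that $S\oplus0\in\cT$ for
$S\in\mathcal S$. Hence $\mathcal S$ is a semigroup, and $\spr(S)\le1$ by
Lemma \ref{lem:word}.

The span of $\mathcal S$ is an algebra containing $I$. By (e), it contains the
projection onto each agent. Averaging with an agent of another cell shows that
it contains the projection onto the multiplier of each agent. Averaging within
the cell then gives the map that copies the multiplier of one agent to another.
Differentiating a transition with the empty graph at $t=0$ gives each
$A\in\cA_s$ acting on the agent of type $s$. An invariant subspace therefore has
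the form $\bigoplus_s(Y_s\times Y_0)$ described in Assumption \ref{as}.3). By
Lemma \ref{lem:known}.1), $\mathcal S$ spans $\R^{D\times D}$, which is the
first claim.

We now use a classical trace argument \citep[see][]{Radjavi}. Choose a basis
$S_1,\dots,S_{D^2}$ in $\mathcal S$. Then $|\tr(S_lS)|\le D$ for all $l$ and
all $S\in\mathcal S$, so $\mathcal S$ is bounded. Thus the blocks of all members
of $\cT$ are bounded independently of $N$, and $\nu$ is a finite norm with
$\nu(z)\ge\|z\|_\infty$. Clearly $\nu(Tz)\le\nu(z)$ for $T\in\cT$. By (c) and
(d), $E_0$ is symmetric.

By taking parallel copies, applying $B$ to every cell multiplies $\nu$ by at
most $c_B$. Let $z^j$ be the sequence of $j$th coordinates of the cells of $z$.
Using $B=e_1e_j^T$ and $B=e_je_1^T$, we find that $\nu(z)$ and
$\sum_{j=1}^DE_0(z^j)$ agree up to constant factors. By symmetry, the latter
lies between $E_0(z)$ and $D\,E_0(z)$. Hence $\nu$ and $E_0$ are equivalent,
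and \eqref{eq:E0} follows.
\end{proof}

The norm $E_0$ is not explicit. We replace it by a $p$-norm through a common
eigenvector of commuting dilations, which is the idea of the proof of Krivine's
theorem by \citet{Lemberg}.

\begin{theorem}\label{thm:lin}
Under \eqref{eq:spr}, there is $p\in[1,\infty]$ such that
$\sup_NG_p(N)<\infty$ and
\begin{equation}\label{eq:low}
\liminf_{N\to\infty}\frac{\ln G_q(N)}{\ln N}\ge\frac1p-\frac1q
\quad\text{for all }q\in[1,\infty].
\end{equation}
\end{theorem}

\begin{proof}
Let $r=\limsup_{j}E_0(1_{2^j})^{1/j}\in[1,2]$, and define $p$ by $2^{1/p}=r$.

(i) Upper bound: Let $\cK$ be the set of normalized symmetric norms that
satisfy \eqref{eq:E0} with the same $C$. It contains $E_0$, is convex, and is
compact under pointwise convergence by Tychonoff's theorem. For a sequence
$y\ne0$, put $(U_yE)(z)=E(z\otimes y)$. The maps $U_y$ are linear, and they
commute on symmetric norms. Up to the order of coordinates, $z\otimes y$ is
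$(y_1z,y_2z,\dots)$, and $(Tz)\otimes y$ is its image under parallel copies of
$T$. Hence $\hat U_yE=U_yE/E(y)$ defines a continuous self-map of $\cK$.

We first find $E\in\cK$ with $UE=rE$, where $U=U_{1_2}$. For $\eta>0$ and
$m\ge1$, let
\[
E_m=\sum_{j\ge0}e^{-\eta|j-m|}r^{-j}U^jE_0 .
\]
The series converges because $(U^jE_0)(z)\le\|z\|_1E_0(1_{2^j})$, and
$E_m/E_m(e_1)\in\cK$. Shifting the index gives
\[
e^{-\eta}(E_m-e^{-\eta m}E_0)\le r^{-1}UE_m\le e^{\eta}E_m .
\]
By the definition of $r$, there are infinitely many $m$ with
$E_m(e_1)\ge r^{-m}E_0(1_{2^m})\ge e^{-\eta m/2}$. A cluster point of
$E_m/E_m(e_1)$ along these $m$ satisfies $e^{-\eta}E\le r^{-1}UE\le e^\eta E$.
A cluster point as $\eta\to0$ then satisfies $UE=rE$.

Thus $\{E\in\cK\mid UE=rE\}$ is nonempty, compact, convex and invariant under
all $\hat U_y$. By Zorn's lemma it has a minimal subset $\cK_*$ with these four
properties. Fix $y$. By Lemma \ref{lem:known}.4), $U_yE=cE$ for some
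$E\in\cK_*$ and some $c>0$. The set $\{E\in\cK_*\mid U_yE=cE\}$ has the same
four properties, so it equals $\cK_*$. Evaluating at $e_1$ gives $c=E(y)$.
Hence any $E\in\cK_*$ satisfies $E(z\otimes y)=E(z)E(y)$ for all $z,y$, and
$E(1_2)=r$. By Lemma \ref{lem:known}.3), $E=\|\cdot\|_p$. Since $E\in\cK$, we
get $G_p(N)\le C$ for all $N$.

(ii) Lower bound: Let $c$ be the largest of the costs $c_B$ with $B=e_1e_j^T$,
and fix $\eta>0$. By the definition of $r$ and $\nu([e_1])\ge1$, there is
$k\ge2$ with $k^\eta\ge c$ and $\nu([1_k])>k^{1/p-\eta}$. So, for some
$T\in\cT$, one coordinate $\vartheta$ of $T[1_k]$ has
$|\vartheta|\ge k^{1/p-\eta}$. Move its cell to the first place and apply the
appropriate $e_1e_j^T$. This gives a matrix $R$, of cost at most $c$ on some
number $N_0$ of cells, with $R[1_k]=\vartheta[e_1]$.

Apply $k^{l-1}$ parallel copies of $R$, then $k^{l-2}$ copies, and so on,
renumbering the cells at each stage. The product has cost at most $c^l$ on
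$N_0k^l$ cells and maps $[1_{k^l}]$ to $\vartheta^l[e_1]$. By
Lemma \ref{lem:word},
\[
G_q(2KN_0k^l)\ge c^{-l}|\vartheta|^lk^{-l/q}\ge k^{l(1/p-1/q-2\eta)} .
\]
Since $G_q$ is nondecreasing and $\eta$ is arbitrary, \eqref{eq:low} follows.
\end{proof}

\subsection{Lyapunov analysis}

A {\em certificate} of exponent $p\in[1,\infty)$ and rate $\alpha$ consists of
norms $\|\cdot\|_{(s)}$ on $\R^{m_s}$ and one norm $\|\cdot\|_{(0)}$ on $\R^n$
such that the functions $V_s(x,\lambda)=\|x\|_{(s)}^p+\|\lambda\|_{(0)}^p$
satisfy
\begin{equation}\label{eq:cert}
V_s(e^{tA}\xi)\le e^{p\alpha t}V_s(\xi)
\quad\text{for all }s,\ A\in\cA_s,\ \xi\text{ and }t\ge0 .
\end{equation}
This condition involves no graph. The next lemma derives it from a norm bound
by separating convex sets. The method follows the construction of entropy by
\citet{Feinberg}, with a reusable catalyst as in \citet{Fritz}.

\begin{lemma}\label{lem:cert}
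Let $p\in[1,\infty)$.
\begin{enumerate}[1)]
\item Given a certificate of exponent $p$ and rate $\alpha$, every transition
of duration $t$ has norm at most $e^{\alpha t}$ with respect to
$(\sum_iV_{s(i)}(z_i))^{1/p}$.
\item If $\|\Phi\|_p\le Ce^{\sigma t}$ for all pairwise transitions, then there
is a certificate of exponent $p$ and rate $\alpha$ for every $\alpha>\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The flow of \eqref{eq:lin} without coupling obeys the bound by
\eqref{eq:cert}. The flow of the coupling alone applies a doubly stochastic
matrix to the multipliers, so by convexity it does not increase
$\sum_i\|z_i^\lambda\|_{(0)}^p$. The Lie product formula combines the two.

2) For a given set of agents, let $\nu_p(z)=\sup e^{-\sigma t}\|\Phi z\|_p$
over their pairwise transitions, so that $\|z\|_p\le\nu_p(z)\le C\|z\|_p$. The
maps (b) and (c) do not increase $\nu_p$, and neither does the mean of (c) and
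the identity. The Euler step $\diag(I+\tau(A_i-\alpha I))$ differs from
$e^{-\alpha\tau}\diag(e^{\tau A_i})$ by $O(\tau^2)$ in $\|\cdot\|_p$, uniformly
in the number of agents and in $A_i\in\cA_{s(i)}$. It thus multiplies $\nu_p$
by at most $e^{(\sigma-\alpha)\tau}+O(\tau^2)$. Fix $\tau>0$ for which this
factor is at most some $\gamma<1$, and put $\beta=(C/(1-\gamma))^p$.

A {\em token} is a triple $(s,\xi,t)$ of a type, a state and an integer stamp.
Its weight is $\omega=\|\xi\|_p^p$. Functions of tokens are extended additively
to finite signed multisets. We allow three kinds of {\em moves}:
\begin{enumerate}[(M1)]
\item replace $(s,\xi,t)$ by $(s,\xi+\tau(A-\alpha I)\xi,t+1)$, where
$A\in\cA_s$;
\item for two tokens with equal stamps, replace both multipliers by their mean;
\item for two tokens with equal stamps and types, replace both states by their
mean.
\end{enumerate}

(i) Weight bound: We claim that finitely many moves multiply the total weight
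of a multiset by at most $\beta$. Group the moves into rounds. Round $t$
consists of the moves (M2) and (M3) of stamp $t$ in their original order,
followed by the moves (M1) that leave stamp $t$. Each token undergoes its moves
in the same order as before, so the outcome is unchanged.

Represent each token by an agent. Its state is zero until the round of its
initial stamp, when its initial state is added. Its final state is read after
the averaging moves in the round of its final stamp. Afterwards it takes
arbitrary Euler steps and is not averaged. Let $\phi_t$ and $\psi_t$ be the
$p$-norms of all states added and read in round $t$, respectively. Let $z(t)$
be the state of all agents after the averaging moves of that round. Then
\[
\psi_t\le\nu_p(z(t))\le\gamma\,\nu_p(z(t-1))+C\phi_t .
\]
Young's convolution inequality gives $\sum_t\psi_t^p\le\beta\sum_t\phi_t^p$, as
claimed.

(ii) Separation: We claim that there is a function $V$ of tokens, with
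$\omega\le V\le\beta\omega$, whose sum is increased by no move. By Tychonoff's
theorem it suffices to treat finitely many moves. Let $\delta_l$ be the output
minus the input of the $l$th move. If no such $V$ exists, the compact convex set
of vectors $(V(\delta_l))_l$ with $\omega\le V\le\beta\omega$ misses the
nonpositive orthant. Strict separation gives weights $k_l\ge0$, which can be
taken rational and then integer, such that $\delta=\sum_lk_l\delta_l$ satisfies
\begin{equation}\label{eq:farkas}
\min_{\omega\le V\le\beta\omega}V(\delta)=\omega(\delta^+)-\beta\,\omega(\delta^-)>0 .
\end{equation}
Here $\delta^\pm$ are the positive and negative parts of $\delta$. Consider the
batch that performs the $l$th move $k_l$ times, for each $l$, and let $\mu$ be
its total input. It can be applied to any multiset containing $\mu$, and adds
$\delta$ to it. So $J$ batches turn $\mu+J\delta^-$ into $\mu+J\delta^+$. For
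large $J$, \eqref{eq:farkas} contradicts (i).

(iii) Structure: Let $V_s(\xi)$ be the value of a fixed invariant mean on the
function $(t,c)\mapsto|c|^{-p}V(s,c\xi,t)$ on the group
$\mathbb Z\times(\R\setminus\{0\})$. Then
$\|\xi\|_p^p\le V_s(\xi)\le\beta\|\xi\|_p^p$ and $V_s(c\xi)=|c|^pV_s(\xi)$.
Shifted and scaled moves are again moves, so the functions $V_s$ satisfy all
the inequalities of (ii). By (M3), $V_s$ is midpoint convex, and being locally
bounded it is convex. By (M2),
\[
V_s(x,\lambda)+V_1(0,\lambda)\le V_s(x,\lambda+y)+V_1(0,\lambda-y)
\quad\text{for all }y\in\R^n .
\]
The convex functions $V_s(x,\cdot)$ and $V_1(0,\cdot)$ therefore have the same
gradient wherever both are differentiable, which is almost everywhere. So they
differ by a constant, that is, $V_s(x,\lambda)=V_s(x,0)+V_1(0,\lambda)$. Each
summand is convex, even, positive definite and homogeneous of degree $p$, and
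hence is the $p$th power of a norm. Finally, by (M1), $B=I+\tau(A-\alpha I)$
has norm at most $1$ with respect to $V_s^{1/p}$. So does
$e^{t(A-\alpha I)}=e^{-t/\tau}e^{tB/\tau}$, which is \eqref{eq:cert}.
\end{proof}

\begin{theorem}\label{thm:lyap}
Under Assumption \ref{as}, $\rho$ is the infimum of the rates of all
certificates with exponents in $(1,\infty)$. Moreover,
$\spr(\Phi)\le e^{\rho t}$ for every transition of duration $t$, pairwise or
not.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:red} and \ref{lem:cert}.1), the rate of any certificate is at
least $\rho$. Conversely, let $\alpha>\rho$. By \eqref{eq:sprrho},
Theorem \ref{thm:lin} applies to the pairwise class with $\sigma=\rho$. It gives
$p_0$ and $C$ with $\|\Phi\|_{p_0}\le Ce^{\rho t}$ on that class. For
$\theta\in(0,1)$, define $p\in(1,\infty)$ by $1/p=(1-\theta)/p_0+\theta/2$. By
\eqref{eq:gron} and Lemma \ref{lem:known}.2),
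\[
\|\Phi\|_p\le C^{1-\theta}e^{((1-\theta)\rho+\theta M)t}.
\]
For small $\theta$ this rate is below $\alpha$, so Lemma \ref{lem:cert}.2)
gives a certificate of rate $\alpha$. Then Lemma \ref{lem:cert}.1) gives
$\spr(\Phi)\le e^{\alpha t}$ for all transitions. Let $\alpha\to\rho$.
\end{proof}

\subsection{Convergence and sub-optimality}

We can now describe the transients of the nonlinear design \eqref{eq:design}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, there are a nonempty closed interval
$\cI\subset[0,1]$ and a constant $C$ with the following properties.
\begin{enumerate}[1)]
\item Let $1/p\in\cI$. For every number of agents, every assignment of types,
every $\varepsilon>0$ and every switching balanced graph, any two solutions of
\eqref{eq:design} with the same demands satisfy
\begin{equation}\label{eq:main}
\|\bm\xi(t)-\bm\xi'(t)\|_p\le Ce^{\rho t}\|\bm\xi(0)-\bm\xi'(0)\|_p,\qquad t\ge0 .
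\end{equation}
\item For every $q\in[1,\infty]$,
\begin{equation}\label{eq:law}
\lim_{N\to\infty}\frac{\ln\Gamma_q(N)}{\ln N}=\dist(1/q,\cI).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lyap}, condition \eqref{eq:spr} holds with $\sigma=\rho$
for the class of all transitions. For this class $G_q=\Gamma_q$ by
Lemma \ref{lem:red}. Theorem \ref{thm:lin} gives $p_1$ such that $\Gamma_{p_1}$
is bounded and
\begin{equation}\label{eq:left}
\liminf_{N\to\infty}\ \ln\Gamma_q(N)/\ln N\ge1/p_1-1/q .
\end{equation}

Now transpose all matrices in the sets $\cA_s$. The new sets satisfy
Assumption \ref{as}.3), as one sees by passing to annihilators. Reversing time
and all edges shows that their transitions are exactly the transposes of the
original ones, so \eqref{eq:spr} holds again. Recall that
$\|\Phi^T\|_{q'}=\|\Phi\|_q$ when $1/q+1/q'=1$. Let $p_2$ be conjugate to the
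exponent that Theorem \ref{thm:lin} gives for the new sets. Then $\Gamma_{p_2}$
is bounded and
\begin{equation}\label{eq:right}
\liminf_{N\to\infty}\ \ln\Gamma_q(N)/\ln N\ge1/q-1/p_2 .
\end{equation}

Taking $q=p_2$ in \eqref{eq:left} gives $1/p_1\le1/p_2$. Put
$\cI=[1/p_1,1/p_2]$. Then \eqref{eq:main} follows from
Lemma \ref{lem:known}.2). The lower bound in \eqref{eq:law} follows from
\eqref{eq:left}, \eqref{eq:right} and $\Gamma_q\ge1$. The upper bound follows
from $\|\Phi\|_q\le(DN)^{|1/p-1/q|}\|\Phi\|_p$, where $1/p$ is the point of
$\cI$ nearest to $1/q$.
\end{proof}

\begin{remark}
By \eqref{eq:main}, a perturbation of one agent reaches any other agent with
gain $O(e^{\rho t})$, uniformly over all networks. Also
$\Gamma_2(N)=O(\sqrt N)$. In particular, either some periodic pairwise network
has a positive growth rate, or the gain between two agents is bounded over all
networks and all times.
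\end{remark}

Theorem \ref{thm:main} extends the sub-optimality estimate of \citet{Liang} to
every design with $\rho<0$, for all $\varepsilon$ and with a constant that does
not depend on the network.

\begin{corollary}
Let Assumption \ref{as} hold with $\rho<0$, and let $1/p\in\cI$. Fix a strongly
connected balanced graph and constant demands. Suppose that $\bm\xi^*$ has equal
multipliers and satisfies $g_{s(i)}(\xi_i^*)=0$ for all $i$ and $\sum_ir_i=0$,
where $r_i=h_{s(i)}(\xi_i^*)-b_i$. Choose $\bm\theta$ with
$(L\otimes I_n)\bm\theta=(r_1,\dots,r_N)$. Then, for every $\varepsilon>0$,
\eqref{eq:design} has a unique equilibrium $\bar{\bm\xi}(\varepsilon)$. It is
globally exponentially stable, and
\[
\|\bar{\bm\xi}(\varepsilon)-\bm\xi^*\|_p\le(1+CM/|\rho|)\,\|\bm\theta\|_p\,\varepsilon .
\]
\end{corollary}

\begin{proof}
Start from $\xi_i(0)=\xi_i^*+(0,\varepsilon\theta_i)$. Then
$\dot\xi_i(0)=F_{s(i)}(\xi_i(0))-F_{s(i)}(\xi_i^*)$, so
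$\|\dot{\bm\xi}(0)\|_p\le M\varepsilon\|\bm\theta\|_p$. Applying \eqref{eq:main}
to this solution and its time shifts gives
$\|\dot{\bm\xi}(t)\|_p\le Ce^{\rho t}M\varepsilon\|\bm\theta\|_p$. Integration
shows that the solution converges to an equilibrium within the stated distance.
Uniqueness and stability follow from \eqref{eq:main}.
\end{proof}

For \eqref{eq:lzh} and \eqref{eq:mod}, the conditions on $\bm\xi^*$ are the
optimality conditions of \eqref{eq:ra}. We next compute the worst value of
$\rho$ over all costs for a first-order design. Let $\alpha^*$ be the infimum of
the numbers $\alpha$ for which some positive definite
$P=\diag(P_0,1)\in\R^{d\times d}$ satisfies
\begin{equation}\label{eq:lmi}
PA^c+(A^c)^TP\preceq2\alpha P\quad\text{for }c=c_0\text{ and }c=\kappa .
\end{equation}

\begin{theorem}\label{thm:lmi}
Consider a minimal first-order design. For all costs satisfying
\eqref{eq:cost}, $\rho\le\alpha^*$. If $n\ge2d$, there is a smooth cost $f$
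satisfying \eqref{eq:cost} such that $\rho=\alpha^*$ when all agents have the
cost $f$.
\end{theorem}

\begin{proof}
(i) Upper bound: The Jacobians are $J_H=A^0\otimes I+uv^T\otimes H$ with
$c_0I\preceq H\preceq\kappa I$. Inequality \eqref{eq:lmi} extends to all
$c\in[c_0,\kappa]$ by convexity. Diagonalizing $H$ shows that
$\xi^T(P\otimes I)\xi$ is a certificate of exponent $2$ and rate $\alpha$. Now
apply Lemmas \ref{lem:red} and \ref{lem:cert}.1).

(ii) Lower bound: Take $c$ as in the definition of minimality. By
Lemma \ref{lem:real}, there is $f$ with $\nabla f(y)-cy$ bounded whose Hessians
form a dense subset of $\{H\mid c_0I\preceq H\preceq\kappa I\}$. Assumptions
\ref{as}.1) and \ref{as}.2) hold, and $\cA_1$ consists of all $J_H$. By
minimality, $A^c$ and $e_de_d^T$ generate the algebra $\R^{d\times d}$. The span
of $\cA_1$ contains $A^c\otimes I$ and $uv^T\otimes H$ for every symmetric $H$,
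and the symmetric matrices generate $\R^{n\times n}$. Hence $\cA_1$ and
$e_de_d^T\otimes I$ generate all matrices, which gives Assumption \ref{as}.3).

Suppose that $\rho<\alpha<\beta<\alpha^*$, and take a certificate $V$ of rate
$\alpha$ from Theorem \ref{thm:lyap}. Write states as $d\times n$ matrices
$\Xi$, so that $J_H\Xi=A^0\Xi+uv^T\Xi H$. The set $\cA_1$ is invariant under
conjugation by $\Xi\mapsto\Xi O$ for orthogonal $O$. After averaging over $O$,
we may assume that both summands of $V$ are invariant under these maps. If
$X_1X_1^T\preceq X_2X_2^T$, then $X_1=X_2R$ with $\|R\|_2\le1$, and such an $R$
is a convex combination of orthogonal matrices. So each summand of $V$ is a
nondecreasing function of the corresponding diagonal block of $\Xi\Xi^T$.

Since $\beta<\alpha^*$, no block diagonal symmetric $P$ makes $P$ and the two
matrices $2\beta P-PA^c-(A^c)^TP$, $c\in\{c_0,\kappa\}$, all positive definite.
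Separate this linear space of triples from the positive definite cone. We obtain
$Z_{c_0},Z_\kappa\succeq0$, not both zero, such that both diagonal blocks of
\[
\sum_{c\in\{c_0,\kappa\}}\big(A^cZ_c+Z_c(A^c)^T-2\beta Z_c\big)
\]
are positive semidefinite. Put $\Xi=[Z_{c_0}^{1/2},Z_\kappa^{1/2},0]\ne0$,
$H=\diag(c_0I_d,\kappa I_{n-d})$ and $\Xi_t=\Xi+tJ_H\Xi$. Then
\[
\Xi_t\Xi_t^T\succeq\Xi\Xi^T+t\sum_c\big(A^cZ_c+Z_c(A^c)^T\big).
\]
For $t>0$, the diagonal blocks of $\Xi_t\Xi_t^T$ thus dominate those of
$(1+2\beta t)\Xi\Xi^T$. Hence $V(\Xi_t)\ge(1+2\beta t)^{p/2}V(\Xi)$ for small
$t>0$. Since $V$ is locally Lipschitz and $e^{tJ_H}\Xi=\Xi_t+O(t^2)$, this
contradicts \eqref{eq:cert} as $t\to0$.
\end{proof}

\begin{remark}
Switching graphs, arbitrary coupling strengths and time-varying demands are all
part of the definition of $\rho$. We do not claim that certificates are
necessary for convergence on fixed graphs with constant demands. The constant in
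\eqref{eq:main} is not explicit.
\end{remark}

\subsection{Examples}

We first treat \eqref{eq:mod}. Enlarging $\kappa$ if necessary, assume
$3\kappa\ge4c_0$. With $P=\diag(\kappa(\kappa-c_0),1)$,
\[
A^c=\begin{bmatrix}-c&-1\\ \kappa(\kappa-c)&-\kappa\end{bmatrix},\qquad
PA^c+(A^c)^TP+2c_0P=-\begin{bmatrix}2\kappa(\kappa-c_0)(c-c_0)&\kappa(c-c_0)\\
\kappa(c-c_0)&2(\kappa-c_0)\end{bmatrix}.
\]
The last matrix is diagonal for $c=c_0$ and has determinant
$\kappa(\kappa-c_0)^2(3\kappa-4c_0)\ge0$ for $c=\kappa$. So \eqref{eq:lmi} holds
with $\alpha=-c_0$, and its $(1,1)$ entry excludes smaller values. Therefore
$\alpha^*=-c_0$, and the distance between solutions of \eqref{eq:mod} is
$O(e^{-c_0t})$ uniformly over all networks.

The remaining examples have scalar $x$ and $\lambda$, one type, and $\rho=0$.
In each of them some $A\in\cA_1$ has both off-diagonal entries nonzero, which
gives Assumption \ref{as}.3). Suppose that $1/q\in\cI$ with $q<\infty$. By
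Lemma \ref{lem:cert}.2), for each $\alpha>0$ there is a certificate
$V=w|x|^q+|\lambda|^q$ of rate $\alpha$. Applying \eqref{eq:cert} to $e_1$ and
$e_2$ at a small fixed time keeps $w$ in a compact subset of $(0,\infty)$ as
$\alpha\to0$. Hence
\begin{equation}\label{eq:test}
\text{some }V=w|x|^q+|\lambda|^q,\ w>0,\text{ is nonincreasing along }
\dot\xi=A\xi\text{ for every }A\in\cA_1 .
\end{equation}
If $e^{tA}$ tends to a projection $\zeta\zeta_*^T$, then $\zeta$ minimizes $V$
on the line $\zeta+\ker\zeta_*^T$. So $\nabla V(\zeta)$ is parallel to $\zeta_*$
whenever $\zeta$ has nonzero entries.

{\em Algorithm \eqref{eq:lzh} with $n=1$.} The function $x^2+\lambda^2$ is a
certificate of rate $0$. No certificate has a negative rate, because the
multiplier of $e^{tA}e_2$ is $1+O(t^2)$. Thus $\rho=0$ and $1/2\in\cI$. Let $c$
be a value of $f''$. At the points $(y,1)$ and $(-y,1)$ with $y>0$, the
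derivative $\dot V/q$ equals $y-wy^{q-1}(1+cy)$ and $wy^{q-1}(1-cy)-y$,
respectively. For $q\ne2$, one of these is positive for small $y$, contrary to
\eqref{eq:test}. As $\cI$ is an interval, $\cI=\{1/2\}$. So the algorithm has
no exponential decay rate common to all networks, and
$\Gamma_\infty(N)=N^{1/2+o(1)}$.

{\em The largest Euclidean transient.} Let $g=2(\lambda-x)+\sin(\lambda-x)$ and
$h=x-\lambda$. The Jacobians are
$\left[\begin{smallmatrix}-c&c\\1&-1\end{smallmatrix}\right]$ with $c\in[1,3]$.
All transitions are stochastic matrices, so $\rho=0$ and $0\in\cI$. For finite
$q$, \eqref{eq:test} would make $(w,1)$ parallel to $(1,c)$ for every
$c\in[1,3]$. Hence $\cI=\{0\}$ and $\Gamma_2(N)=N^{1/2+o(1)}$.

{\em Every exponent occurs.} Fix $p\in(1,\infty)$. Lemma \ref{lem:real} with
$\bar A=\left[\begin{smallmatrix}-1&1/2\\0&-1\end{smallmatrix}\right]$ gives a
design satisfying Assumption \ref{as} with $\cA_1=\{A\mid\|A+I\|_p\le1\}$. The
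function $|x|^p+|\lambda|^p$ is a certificate of rate $0$. For $k=1,2$, the
projection $Q_k=(1,k)^T(1,k^{p-1})/(1+k^p)$ has $p$-norm $1$. So
$Q_k-I\in\cA_1$, and $e^{t(Q_k-I)}\to Q_k$. Thus $\rho=0$ and $1/p\in\cI$.
Condition \eqref{eq:test} makes $(w,k^{q-1})$ parallel to $(1,k^{p-1})$ for
$k=1,2$, which forces $w=1$ and $q=p$. Hence $\cI=\{1/p\}$.

Replacing $F(\xi)$ by $F(\xi)-\delta\xi$ in these examples gives $\rho=-\delta$
with the same interval $\cI$. Finally, let each agent run two independent
designs of the last kind with different exponents. Then $\rho=0$, but no
$p$-norm satisfies \eqref{eq:main}. So Assumption \ref{as}.3) cannot be dropped.

\section{Conclusions}

For singular perturbation designs satisfying Assumption \ref{as}, a rate that
holds on each periodic pairwise network has been shown to hold on all switching
balanced graphs, with a size-independent constant in a suitable $p$-norm. One
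interval of exponents determines the growth of transients in all $q$-norms. The
rate is characterized by separable Lyapunov functions of isolated agents, and
its worst case for first-order algorithms by two matrix inequalities. It remains
open how to compute $\cI$ efficiently, and whether a similar uniformity holds
when only fixed graphs are allowed.

\begin{thebibliography}{99}\small

\bibitem[Aminzare and Sontag(2013)]{Aminzare}
Aminzare, Z. and Sontag, E. D. (2013). Logarithmic Lipschitz norms and
diffusion-induced instability. {\em Nonlinear Analysis} 83, 31--49.

\bibitem[Arcak(2007)]{Arcak}
Arcak, M. (2007). Passivity as a design tool for group coordination.
{\em IEEE Trans. Automatic Control} 52, 1380--1390.

\bibitem[Ardelean et~al.(2026)]{Ardelean}
Ardelean, A., Casadei, G. and Frasca, P. (2026). Scalable practical
synchronization of heterogeneous linear systems. arXiv:2611.12423.

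\bibitem[Aubrun and Nechita(2011)]{Aubrun}
Aubrun, G. and Nechita, I. (2011). The multiplicative property characterizes
$\ell_p$ and $L_p$ norms. {\em Confluentes Mathematici} 3, 637--647.

\bibitem[Barabanov(1988)]{Barabanov}
Barabanov, N. E. (1988). Lyapunov indicator of discrete inclusions, I.
{\em Automation and Remote Control} 49, 152--157.

\bibitem[Besselink and Knorn(2018)]{Besselink}
Besselink, B. and Knorn, S. (2018). Scalable input-to-state stability for
performance analysis of large-scale networks. {\em IEEE Control Systems Letters}
2, 507--512.

\bibitem[Cherukuri and Cort\'es(2016)]{Cherukuri}
Cherukuri, A. and Cort\'es, J. (2016). Initialization-free distributed
coordination for economic dispatch under varying loads and generator commitment.
{\em Automatica} 74, 183--193.

\bibitem[Chopra and Spong(2006)]{Chopra}
Chopra, N. and Spong, M. W. (2006). Passivity-based control of multi-agent
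systems. In {\em Advances in Robot Control}, Springer, 107--134.

\bibitem[Feinberg and Lavine(1983)]{Feinberg}
Feinberg, M. and Lavine, R. (1983). Thermodynamics based on the Hahn--Banach
theorem: the Clausius inequality. {\em Arch. Rational Mech. Anal.} 82, 203--293.

\bibitem[Fritz(2017)]{Fritz}
Fritz, T. (2017). Resource convertibility and ordered commutative monoids.
{\em Math. Structures in Computer Science} 27, 850--938.

\bibitem[Gharesifard and Cort\'es(2014)]{Gharesifard}
Gharesifard, B. and Cort\'es, J. (2014). Distributed continuous-time convex
optimization on weight-balanced digraphs. {\em IEEE Trans. Automatic Control}
59, 781--786.

\bibitem[Jang and Bridgeman(2025)]{Jang}
Jang, I. and Bridgeman, L. J. (2025). Dissipativity and $L_2$ stability of
large-scale networks with changing interconnections. arXiv:2511.18551.

\bibitem[Joki\'c and Naki\'c(2020)]{Jokic}
Joki\'c, A. and Naki\'c, I. (2020). On structured Lyapunov functions and
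dissipativity in interconnected LTI systems. {\em IEEE Trans. Automatic Control}
65, 970--985.

\bibitem[Khong and van der Schaft(2018)]{Khong}
Khong, S. Z. and van der Schaft, A. (2018). On the converse of the passivity and
small-gain theorems for input--output maps. {\em Automatica} 97, 58--63.

\bibitem[Krivine(1976)]{Krivine}
Krivine, J.-L. (1976). Sous-espaces de dimension finie des espaces de Banach
r\'eticul\'es. {\em Annals of Mathematics} 104, 1--29.

\bibitem[Lee and Shim(2020)]{Lee}
Lee, J. G. and Shim, H. (2020). A tool for analysis and synthesis of
heterogeneous multi-agent systems under rank-deficient coupling.
{\em Automatica} 117, 108952.

\bibitem[Lemberg(1981)]{Lemberg}
Lemberg, H. (1981). Nouvelle d\'emonstration d'un th\'eor\`eme de J. L. Krivine
sur la finie repr\'esentation de $\ell_p$ dans un espace de Banach.
{\em Israel J. Math.} 39, 341--348.

\bibitem[Liang et~al.(2017)]{Liang}
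Liang, S., Zeng, X. and Hong, Y. (2017). Distributed sub-optimal resource
allocation over weight-balanced graph via singular perturbation.
arXiv:1702.01492.

\bibitem[Molchanov and Pyatnitskiy(1989)]{Molchanov}
Molchanov, A. P. and Pyatnitskiy, Ye. S. (1989). Criteria of asymptotic
stability of differential and difference inclusions encountered in control
theory. {\em Systems \& Control Letters} 13, 59--64.

\bibitem[Radjavi and Rosenthal(2000)]{Radjavi}
Radjavi, H. and Rosenthal, P. (2000). {\em Simultaneous Triangularization}.
Springer.

\bibitem[Ren et~al.(2026)]{Ren}
Ren, Z., Wang, L., Su, H. and Shi, G. (2026). Distributed nonlinear
equality-constrained optimization via feedback linearization and singular
perturbation. arXiv:2607.25193.

\bibitem[Seiler et~al.(2004)]{Seiler}
Seiler, P., Pant, A. and Hedrick, K. (2004). Disturbance propagation in vehicle
strings. {\em IEEE Trans. Automatic Control} 49, 1835--1842.

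\bibitem[Sundararajan et~al.(2020)]{Sundararajan}
Sundararajan, A., Van Scoy, B. and Lessard, L. (2020). Analysis and design of
first-order distributed optimization algorithms over time-varying graphs.
{\em IEEE Trans. Control of Network Systems} 7, 1597--1608.

\bibitem[Tegling et~al.(2023)]{Tegling}
Tegling, E., Bamieh, B. and Sandberg, H. (2023). Scale fragilities in localized
consensus dynamics. {\em Automatica} 153, 111046.

\bibitem[Yi et~al.(2016)]{Yi}
Yi, P., Hong, Y. and Liu, F. (2016). Initialization-free distributed algorithms
for optimal resource allocation with feasibility constraints and application to
economic dispatch of power systems. {\em Automatica} 74, 259--269.

\end{thebibliography}

\end{document}
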